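# Two Arms Are Not Enough: The Value and the Cost of Variety in Bandits with Evolving States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bandits with Deterministically Evolving States (B-DES), each pull moves a hidden user state toward the end state of the chosen arm at a known rate $\lambda$. For $\lambda=1$, a cycle of two arms is optimal. We ask how many arms a good schedule needs at other rates, and what this number costs a learner. For every $\lambda\in(0,1)$, exact optimality can require all $K$ arms. For $2\le m\lesssim1/\lambda$, using only $m$ arms loses $\tilde\Theta(\lambda^2/m^2)$ per round in the worst case. This trade-off determines the minimax regret, which for all $T\ge K^3/\lambda^2$ is
$$\tilde\Theta\Big(\sqrt{KT\cdot\min\{K,\ 1/\lambda,\ 1+(\lambda^4T/K)^{1/5}\}}\Big).$$
In particular, when the state is slow, two $\sqrt T$ regimes are separated by a $T^{3/5}$ regime.

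## 1 Introduction

An ad affects both whether a user clicks now and how willing that user is to click later. Hohnhold et al. (2015) measured this effect. Khosravi, Paes Leme, Podimata and Tsorvantzis (2023) built the B-DES model around it, with the best *sequence* of arms as the benchmark.

They describe this sequence at the two ends of the scale. A frozen state ($\lambda=0$) calls for one arm, and "sticky" arms ($\lambda=1$) call for at most two (their Lemma 5.2). Their $\sqrt T$ algorithms rely on these facts. In between, they compute the sequence by dynamic programming and leave its shape unexamined. We ask:

> *How many different arms does a good schedule need, and what does that variety cost a learner?*

For a platform, this is the question of how many ads to keep in rotation for a single user.

### 1.1 Our Contributions

**The value of variety.** The two-arm property fails at every $\lambda\in(0,1)$, where all $K$ arms can be needed (Proposition 2.2). Nevertheless, two arms lose at most $13\lambda^2$ per round, and $m\le2/\lambda$ arms lose $\tilde O(\lambda^2/m^2)$ (Theorem 3.1). For $m\lesssim1/\lambda$ this is tight up to logarithms (Theorem 4.1).

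**The cost of variety.** Arms that are played close together have their effects on the state averaged, which makes each effect harder to measure. Competing with $m$-arm schedules costs about $\sqrt{KT\min\{m,1/\lambda\}}$. Balancing this against the loss $T\lambda^2/m^2$ gives
$$m^\star=\min\{K,\ 1/\lambda,\ 1+(\lambda^4T/K)^{1/5}\}.$$
For all $T\ge K\ge2$ we prove a regret lower bound of $\Omega(\sqrt{KTm^\star})$ (Theorem 5.1) and an upper bound of $\tilde O(\sqrt{KTm^\star}+K^2/\lambda)$ (Theorem 6.1).

| | $T\le K/\lambda^4$ | $K/\lambda^4\le T\le K\bar m^5/\lambda^4$ | $T\ge K\bar m^5/\lambda^4$ |
|---|---|---|---|
| Minimax regret | $\tilde\Theta(\sqrt{KT})$ | $\tilde\Theta((\lambda K)^{2/5}T^{3/5})$ | $\tilde\Theta(\sqrt{KT\bar m})$ |

*Table 1: Rates for $T\ge K^3/\lambda^2$, where $\bar m=\min\{K,1/\lambda\}$. Tildes hide factors polylogarithmic in $T$ and $1/\lambda$.*

Khosravi et al. describe their $\tilde O(K\sqrt T)$ bound as tight at $\lambda=1$. It is tight in $T$, but the rate there is $\tilde\Theta(\sqrt{KT})$ for $T\ge K^3$. The rate $K\sqrt T$ occurs at the slow end, for $\lambda\le1/K$ and long horizons.

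### 1.2 Related Work

For general $\lambda$, Khosravi et al. (2023) prove a $T^{2/3}$ bound. Choi et al. (2025) obtain the same exponent for bilinear rewards with general latent linear dynamics, and Hwang et al. (2026) improve it to $1/2$. With action dimension $K$ and decay factor $1-\lambda$, the latter bound reads $\tilde O((K^2\lambda^{-1}+K^{3/2}\lambda^{-5/4})\sqrt T)$.

Liu and Jia (2026) prove that $d$-dimensional linear bandits with memory have regret $\tilde O(d\sqrt T)$ plus an additive memory term. Treating the products $r_ib_j$ as parameters gives a leading term of $K^2\sqrt T$. Our leading term is at most $K\sqrt T$, and at this finer scale the memory $1/\lambda$ can enter multiplicatively.

Optimal schedules have been characterized in neighboring models. A constant action suffices in dynamical linear bandits (Mussi et al., 2023), and Baek et al. (2025) describe optimal price cycles under reference effects. We know of no earlier bounds on the loss from limiting the number of arms in B-DES with $0<\lambda<1$. The case $\lambda=1$ is related to rank-one bandits (Katariya et al., 2017). Borrowed techniques are credited where they are used.

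## 2 Model & Preliminaries

Arm $i\in[K]$ has an unknown in-the-vacuum reward $r_i\in[0,1]$ and an unknown end state $b_i\in[0,1]$. The rate $\lambda\in(0,1]$ and the horizon $T$ are known. Put $\gamma=1-\lambda$ and $w_k=\lambda\gamma^{k-1}$ for $k\ge1$.

The hidden state starts at $q_1=1$. Pulling $I_t$ returns $Y_t\sim\mathrm{Bern}(r_{I_t}q_t)$ and sets $q_{t+1}=\gamma q_t+\lambda b_{I_t}$. Let $\mathrm{OPT}$ be the largest value of $\sum_{t\le T}r_{I_t}q_t$ over arm sequences. The regret is $R_{\rm DES}(T)=\mathrm{OPT}-\mathbb E\sum_tY_t$.

### 2.1 Schedules

A *schedule* is a stationary random sequence of arms $I=(I_t)_{t\in\mathbb Z}$. Its state, its price of state, and its *exposure* to arm $j$ are
$$q_t=\sum_kw_kb_{I_{t-k}},\qquad p_t=\sum_kw_kr_{I_{t+k}},\qquad x_{t,j}=\sum_kw_k\mathbf 1\{I_{t-k}=j\}.$$
We omit the time index inside expectations. The value of $I$ is $\mathrm{val}(I)=\mathbb E[r_Iq]$. Let $g$ be the largest value of a schedule, and $g_m$ the largest value of a schedule confined to a set of at most $m$ arms. Both maxima exist by weak compactness.

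Changing the initial state changes the total reward by at most $\sum_t\gamma^{t-1}=1/\lambda$. This gives the following lemma.

**Lemma 2.1.** *Repeat a sequence of $T$ arms periodically and shift it uniformly at random. Then $T$ times the value of this schedule is within $1/\lambda$ of the expected reward of the sequence. Also, $|\mathrm{OPT}-Tg|\le1/\lambda$.*

Let $I,J$ be jointly stationary, and let $\delta$ denote the change in a quantity from $I$ to $J$. Stationarity gives $\mathbb E[r_I\,\delta q]=\mathbb E[p\,\delta b]$, so
$$\mathrm{val}(J)-\mathrm{val}(I)=\mathbb E[q\,\delta r+p\,\delta b]+\mathbb E[\delta r\,\delta q].\tag{1}$$
Accordingly, we call $q_tr_i+p_tb_i$ the *score* of arm $i$ at time $t$.

Next, let $\beta_t$ be a bounded stationary process and $y_t=\sum_kw_k\beta_{t-k}$. Squaring $y_{t+1}=y_t+\lambda(\beta_t-y_t)$ and taking expectations gives
$$\mathbb E[\beta y]=\mathbb Ey^2-\tfrac\lambda2\mathbb E(\beta-y)^2.\tag{2}$$
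Summation by parts gives
$$y_t=\lambda\sum_kw_k(\beta_{t-1}+\dots+\beta_{t-k}).\tag{3}$$

### 2.2 Two Arms vs. All Arms

After a "clickbait" arm depresses the state, each stage of the recovery can favor a different arm.

**Proposition 2.2.** *For every $\lambda\in(0,1)$ and $K\ge2$, some $K$-arm instance has $g_{K-1}<g$.*

*Proof.* An optimal schedule almost surely plays an arm of maximal score. Otherwise, switch each round to such an arm independently with a small probability $\theta$. In (1), this gains $\Omega(\theta)$ and loses at most $\theta^2$.

Take the arm $A=(r,b)=(\frac34,\frac14)$. For $1\le j<K$, take $B_j=(\frac12-\eta,\frac12+\eta)+\eta^2u_j$, where $u_j$ is the unit vector along $(\frac12-\frac{w_j}4,\frac12)$. These vectors are distinct. Let $\eta\to0$, with $O(\cdot)$ depending on $\lambda$ and $K$.

The score of $A$ minus that of $B_j$ is $(\frac14+\eta)(q_t-p_t)+O(\eta^2)$. If an optimal schedule never played $A$, then $q_t-p_t=2\eta+O(\eta^2)$, and $A$ would have the strictly largest score. So $A$ is played.

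Suppose $I_t=A$. Then $q_t-p_t\ge-O(\eta^2)$, while
$$q_t-p_t=-\tfrac14\sum_{t'\ne t}w_{|t'-t|}\mathbf 1\{I_{t'}=A\}+O(\eta).$$
The sum is therefore $O(\eta)$. Hence no other $A$ lies within distance $K$, and $(q_{t+j},p_{t+j})=(\frac12-\frac{w_j}4,\frac12)+O(\eta)$ for $1\le j<K$. This forces $I_{t+j}=B_j$, so every optimal schedule uses every arm. ∎

## 3 Few Arms Are *Almost* Enough

This section bounds the loss from limiting the number of arms. Write $\Lambda=\ln(e/\lambda)$.

**Theorem 3.1.** *Every instance satisfies $g-g_2\le13\lambda^2$, and $g-g_m=O(\Lambda^5\lambda^2/m^2)$ for $2\le m\le2/\lambda$.*

### 3.1 Relaxation: A Linear Program for Two Arms

Let $(r^\circ,b^\circ)$ maximize $rb$ over the convex hull of the arms. If this maximum is zero, then $g=0$. Otherwise, divide every $r_i$ by $r^\circ$ and every $b_i$ by $b^\circ$, which can only enlarge losses. The maximizer is now $(1,1)$, and its first-order condition gives $r_i+b_i\le2$.

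Set $\beta_i=b_i-1\in[-1,1]$ and
$$a_i=r_i+b_i-2+\tfrac\lambda2\beta_i^2\le\tfrac\lambda2|\beta_i|.$$
Let $H$ be the largest mean of $a_i$ over distributions on arms under which $\beta_i$ has mean zero. Since $(1,1)$ is in the hull, $0\le H\le\lambda/2$. Some optimal distribution uses at most two arms.

By duality there is an $s$ with $a_i\le H+s\beta_i$ for all $i$. Since $a_i\le\frac\lambda2|\beta_i|$, these inequalities survive clipping $s$ to $[-\frac\lambda2,\frac\lambda2]$, and we do so. Define the *reduced cost* $c_i=H+s\beta_i-a_i$ and the function $\chi(\beta)=H+s\beta-\frac\lambda2\beta^2$. Then $|\chi|\le\lambda$ on $[-1,1]$, and
$$r_i=1-\beta_i+\chi(\beta_i)-c_i,\qquad0\le c_i\le3.\tag{4}$$
The reduced cost vanishes on the support of an optimal distribution.

**Lemma 3.2.** *We have $g-g_2\le13\lambda^2$. With $y=q-1$, every optimal schedule has $\mathbb Ey^2\le25\lambda^2$ and $\mathbb E[c_Iq]\le13\lambda^2$.*

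*Proof.* By (2), (4) and $\mathbb E\beta=\mathbb Ey$, every schedule satisfies
$$\mathrm{val}(I)=1+H-\mathbb Ey^2-\mathbb E[c_Iq]+\mathbb E\big[y\big(s+\chi(\beta)+\tfrac\lambda2(y-2\beta)\big)\big].$$
The last term is at most $3\lambda\mathbb E|y|$ in absolute value.

Let the optimal two-arm distribution have weights $\theta$ and $1-\theta$. We space the two arms evenly, as in the ground states of Hubbard (1978). For $U$ uniform on $[0,1]$, play the first arm exactly when $\lfloor(t+1)\theta+U\rfloor>\lfloor t\theta+U\rfloor$. Every interval sum of $\beta$ is then at most $2$ in absolute value, so $|y|\le2\lambda$ by (3). Hence $g_2\ge1+H-10\lambda^2$.

For an optimal schedule, put $z=\sqrt{\mathbb Ey^2}$. Then
$$0\le g-g_2\le10\lambda^2+3\lambda z-z^2-\mathbb E[c_Iq],$$
which gives all three claims. ∎

### 3.2 Rounding to $m$ Arms

Fix an optimal schedule $I$. An *$h$-rounding* assigns to each arm $i$ a random replacement whose mean end state is $b_i$. The replacement is supported on at most two arms, whose end states differ by at most $h$. Let $D_i$ be the expected increase in reduced cost, and let $D=\mathbb E[qD_I]$. Note that $D$ may be negative.

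**Lemma 3.3.** *For $h\ge\lambda$, every $h$-rounding yields a schedule $J$, using only replacement arms, with*
$$\mathrm{val}(J)\ge g-(1+12\lambda h)D-O(\lambda^2h^2).$$
*In particular, $-D\le O(\lambda^2h^2)$.*

*Proof.* Dependent rounding (Appendix A.1) gives a jointly stationary $J$ such that $J_t$ has the prescribed law given $I$, and $|\delta q|\le6\lambda h$ always.

We evaluate (1) using $\delta r=-\delta b+\delta\chi-\delta c$. Since $\mathbb E[\delta b\mid I]=0$ and $\mathbb E|y|\le5\lambda$,
$$\mathbb E[q\,\delta r+p\,\delta b]=-D-\tfrac\lambda2\mathbb E[q(\delta b)^2]=-D-\tfrac\lambda2\mathbb E(\delta b)^2+O(\lambda^2h^2).$$
By (2), $-\mathbb E[\delta b\,\delta q]=\frac\lambda2\mathbb E(\delta b)^2+O(\lambda^2h^2)$, so the terms of order $\lambda h^2$ cancel. Also $|\delta\chi\,\delta q|\le9\lambda^2h^2$. Finally, $1\le2q+4y^2$ and Lemma 3.2 give
$$|\mathbb E[\delta c\,\delta q]|\le6\lambda h\,\mathbb E[c_I+c_J]\le6\lambda h\,(2D+O(\lambda^2)).$$
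Adding these terms and using $h\ge\lambda$ proves the first claim. The second follows from $\mathrm{val}(J)\le g$. ∎

Thus an optimal schedule rarely uses arms that lie far above short chords between the points $(b_i,c_i)$. We apply this at every scale, together with an interpolation lemma proved in Appendix A.2.

**Lemma 3.4.** *Let $\varphi$ be convex and piecewise linear, with values in $[0,3]$ and vertices at least $\lambda^4$ apart horizontally. Let its domain have length at most $\min\{2,k/n\}$, where $k,n$ are positive integers. One can mark $O(k\Lambda)$ vertices, including both ends, so that any two consecutive marked vertices satisfy one of the following:*

- *they bound a single edge;*
- *they are less than $1/n$ apart, and their chord exceeds $\varphi$ pointwise by at most $4\varphi/k^2+6\lambda^4$.*

*Proof of Theorem 3.1.* Fix an integer $1\le n\le1/\lambda$. Before normalizing, round all $b_i$ down to multiples of $\lambda^4$, and keep one arm of largest $r_i$ for each end state. This costs at most $\lambda^4\le\lambda^2/n^2$.

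**A tree of chords.** Each node is an interval $V$ with an affine function $\ell_V\ge0$ on $V$, such that $\ell_V(b_i)\le c_i$ whenever $b_i\in V$. The root is $[0,2]$, with $\ell_V=0$.

Given $V$, partition its arms between its two halves. In each nonempty half, let $f$ be the lower convex hull of the points $(b_i,c_i)$. Every edge of $f$ of horizontal length above $1/n$ becomes a child, with the edge as its affine function. Mark vertices by applying Lemma 3.4 to $\varphi=f-\ell_V$ with $k=\lceil n|V|\rceil$.

A child is at most half as long as its parent. Hence the nodes with $|V|\in(h/2,h]$ have disjoint interiors and total length at most $2$. There are $O(\Lambda)$ dyadic scales $h$, so $O(n\Lambda^2)$ arms are marked.

**Each scale has small excess.** Put $E_V=\mathbb E[q\,(c_I-\ell_V(b_I))\mathbf 1\{b_I\in V\}]$. We claim that
$$\sum_{|V|\in(h/2,h]}E_V=O(\lambda^2h^2).\tag{5}$$
For the root, this is Lemma 3.2. At any other scale, round each arm inside a node to that node's endpoints and leave the other arms alone. This $h$-rounding has $D=-\sum E_V$, so Lemma 3.3 gives (5).

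**The final rounding.** Follow arm $i$ down the tree as long as $b_i$ is interior to a child. At the last node $V$, either $i$ is marked, or it lies between consecutive marked vertices at most $1/n$ apart. Keep it in the first case, and round it to those vertices in the second. By Lemma 3.4 and $f(b_i)\le c_i$,
$$D_i\le\frac{4(c_i-\ell_V(b_i))}{n^2|V|^2}+6\lambda^4.$$
Summing with (5) gives $D\le O(\Lambda\lambda^2/n^2)$. By Lemma 3.3 with $h=1/n$, the $O(n\Lambda^2)$ marked arms lose $O(\Lambda\lambda^2/n^2)$.

Choose $n=\lfloor m/(C\Lambda^2)\rfloor$ for a large constant $C$. If this is zero, the two-arm bound of Lemma 3.2 already suffices. ∎

## 4 Many Arms Are Necessary

We now show that Theorem 3.1 is tight up to logarithms.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for $2\le m\le c/\lambda$, some instance with $O(m)$ arms has $g-g_m\ge c\lambda^2/m^2$.*

**The instance.** Fix a small constant $\varepsilon>0$. Instance $\mathcal I_M$ has the clickbait arm $A=(\frac34,\frac14)$ and *ordinary* arms $j=0,\dots,M$, given by
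$$s_j=0.2+0.2\,j/M,\qquad b_j=\tfrac12+\varepsilon\lambda s_j,\qquad r_j=\tfrac12-\varepsilon\lambda s_j-\tfrac12\varepsilon\lambda^2s_j^2.$$
Call $j$ *inner* if $s_j\in[0.25,0.35]$. A good schedule must play inner arms often, and must use many of them within the user's memory.

**Lemma 4.2.** *There are absolute constants $\varepsilon,c,C,M_0>0$ with the following property. If $M_0\le M\le1/\lambda$, then every schedule of $\mathcal I_M$ with value at least $g-\lambda^2/M^2$ satisfies*
$$\sum_{j\ \rm inner}\mathbb Ex_j\ge c,\qquad\sum_{j\ \rm inner}\mathbb Ex_j^2\le C/M.$$

*Proof.* We choose $\varepsilon$ small and then $M_0$ large, which makes $\lambda$ small. The constants $c,C$ may depend on $\varepsilon$ and change between lines. Those in $O(\cdot)$ do not depend on $\varepsilon$. By assumption, no modification of the schedule gains more than $\lambda^2/M^2$.

Let $U_t=\sum_{t'\ne t}\gamma^{|t'-t|-1}\mathbf 1\{I_{t'}=A\}$. From the definitions,
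$$q_t-p_t=\lambda(d_t-U_t/4),$$
where the contribution $d_t$ of the ordinary arms satisfies $\frac\varepsilon5(1-x_{t,A})\le d_t\le\varepsilon$ and $|d_{t+1}-d_t|\le\varepsilon\lambda$.

Set $\sigma_t=(p_t-q_t)/(\lambda q_t)$, and let $\bar\sigma_t$ be its projection onto $[0.2,0.4]$. Since $q_t\ge\frac14$, we have $\sigma_t\le U_t$. Up to a term independent of $j$, the score of ordinary arm $j$ is
$$-\tfrac12\varepsilon\lambda^2q_t(s_j-\sigma_t)^2.\tag{6}$$
The score of $A$ minus the score of $j$ is
$$\Gamma=(\tfrac14+\varepsilon\lambda s_j)(q_t-p_t)+\tfrac12\varepsilon\lambda^2s_j^2q_t.$$

**Step 1: Clickbait is spread out.** Call a play of $A$ *crowded* if $U_t>8\varepsilon$, and *isolated* otherwise. At a crowded play, $-\Gamma\ge\frac\lambda4(U_t/4-\varepsilon)-\varepsilon\lambda^2\ge\lambda U_t/64$.

Replace each crowded play by arm $0$ independently with probability $\theta=1/128$. By (1), the gain is at least $(\theta/64-\theta^2)\lambda\,\mathbb E[U\mathbf 1\{\text{crowded}\}]$. Hence
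$$\Pr[\text{crowded}]\le C\lambda/M^2.\tag{7}$$

**Step 2: Clickbait is used.** Let $\alpha=\Pr[I=A]$, and suppose $\alpha\le\varepsilon\lambda/20$. We have $\Gamma\ge\lambda(d_t/4-U_t/8)$ and $\mathbb EU=2\alpha/\lambda$, so
$$\mathbb E[\Gamma\,\mathbf 1\{I\ne A\}]\ge\varepsilon\lambda(1-2\alpha)/20-\alpha/4\ge\varepsilon\lambda/80.$$
Replace each ordinary play by $A$ independently with probability $\theta=\varepsilon\lambda/160$. This gains at least $2\theta^2-\theta^2>\lambda^2/M^2$, a contradiction. Together with (7),
$$\Pr[\text{isolated}]\ge c\lambda.\tag{8}$$

**Step 3: Ordinary arms track $\sigma$.** Let $S=\mathbb E[(s_I-\bar\sigma)^2\mathbf 1\{I\ne A\}]$. Replace every ordinary play by the arm whose $s_j$ is closest to $\sigma_t$.

By (6), the first term of (1) is at least $\frac18\varepsilon\lambda^2(S-M^{-2})$. We have $|\delta b|\le\varepsilon\lambda|\delta s|$ and $|\delta r|\le2\varepsilon\lambda|\delta s|$. By Cauchy–Schwarz, the second term is at least $-4\varepsilon^2\lambda^2(S+M^{-2})$. For $\varepsilon\le1/64$, this gives
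$$S\le C/M^2.\tag{9}$$

**Step 4: $\sigma$ keeps moving.** Let $n=\lceil5/\lambda\rceil$, so that $e^{-6}\le\gamma^n\le e^{-5}$. The *neighborhood* of an isolated play consists of the rounds at distance $1,\dots,n$ from it, and we call these rounds *near*. Since $8\varepsilon<e^{-12}$, no other $A$ lies within distance $2n+1$ of an isolated play. In particular, neighborhoods are disjoint.

Place an isolated play at time $0$. In its neighborhood, the other plays of $A$ contribute at most $\gamma^{-n}U_0=O(\varepsilon)$ to $U_t$, with increments $O(\varepsilon\lambda)$. On each side of $0$, we have $q_t=\frac12+O(\lambda)$, with increments $\lambda(b_{I_t}-q_t)=O(\lambda^2)$. Therefore
$$\sigma_t=\tfrac12\gamma^{|t|-1}+O(\varepsilon+\lambda),\tag{10}$$
and the error has increments $O((\varepsilon+\lambda)\lambda)$ on each side. The main term changes by at least $e^{-6}\lambda/2$ per round. So on each side $\sigma_t$ is monotone and moves by at least $c\lambda$ per round.

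At an ordinary round that is not near, isolated plays contribute at most $2\gamma^n/(1-\gamma^{2n})<0.02$ to $U_t$. If $\sigma_t>0.2$ there, crowded plays must contribute more than $0.18$. By (7) and Markov's inequality, this has probability at most $C/M^2$. By (9), an inner play with $\sigma_t\le0.2$ also has probability at most $C/M^2$. Thus
$$\Pr[\text{inner and not near}]\le C/M^2.\tag{11}$$

**Step 5: The first bound.** By (10), each neighborhood contains at least $c/\lambda$ rounds with $\sigma_t\in[0.28,0.32]$. By (8), such rounds have probability at least $c$. By (9), the arm played in them is inner, except on an event of probability $C/M^2$. Since $\mathbb Ex_j=\Pr[I=j]$, the first bound follows.

**Step 6: The second bound.** For inner $j$, split $x_{0,j}=x_j'+x_j''$ into the contributions of near rounds and of other rounds. By (11), $\sum_j\mathbb E(x_j'')^2\le\sum_j\mathbb Ex_j''\le C/M^2$.

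Let $\lambda\le h<0.05$. By Step 4, each neighborhood has at most $Ch/\lambda$ rounds with $|\bar\sigma_t-s_j|\le h$. Any $n$ consecutive rounds meet at most two neighborhoods. So the past near rounds of this kind have total weight at most $Ch$ under $(w_k)$. The same bound is trivial for $h\ge0.05$.

Put $S_j=\sum_kw_k\mathbf 1\{I_{-k}=j\}(s_j-\bar\sigma_{-k})^2$. Then $x_j'\le Ch+S_j/h^2$ for every $h\ge\lambda$. Taking $h=\lambda+S_j^{1/3}$ gives $x_j'\le C(\lambda+S_j^{1/3})$. By Jensen's inequality and (9),
$$\sum_j\mathbb E(x_j')^2\le C\big(M\lambda^2+M^{1/3}S^{2/3}\big)\le C/M.\qquad∎$$

*Proof of Theorem 4.1.* If an $m$-arm schedule met the hypothesis of Lemma 4.2, Cauchy–Schwarz would give $c^2/m\le C/M$. This fails when $M$ is a large enough constant multiple of $m$. ∎

## 5 The Cost of Variety: A Regret Lower Bound

Lemma 4.2 applies to learners as well. Low regret forces small exposures, and small exposures carry little information.

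**Theorem 5.1.** *For $T\ge K\ge2$ and $\lambda\in(0,1]$, every algorithm has $R_{\rm DES}(T)=\Omega(\sqrt{KTm^\star})$ on some instance.*

*Proof.* Let $M=\lfloor m^\star/4\rfloor$. If $M<M_0$, set all $b_i=1$. This is an ordinary Bernoulli bandit, whose minimax regret is $\Omega(\sqrt{KT})$ for $T\ge K$ (Auer et al., 2002). So assume $M\ge M_0$. Then $K\ge4M$, $M\le1/\lambda$ and $T\ge KM^5/\lambda^4$.

**The instances.** We hide one good arm in each of several groups, as in lower bounds for combinatorial bandits (Audibert et al., 2014). Replace each inner arm of $\mathcal I_M$ by $k=\lfloor K/(M+2)\rfloor\ge\max\{2,K/(4M)\}$ copies. Pad to $K$ arms with copies of $A$.

Draw independent indices $\omega_j$, each equal to $0$ with probability $1/2$ and otherwise uniform on $[k]$. If $\omega_j\ne0$, raise the end state of copy $(j,\omega_j)$ by
$$\Delta=c_1\sqrt{MK/T}\le c_1\lambda^2/M^2,$$
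where $c_1\le1/4$ is a small constant. It suffices to show that the regret averaged over $\omega$ is $\Omega(\Delta T)$. We may assume that it is at most $\Delta T$.

**The learner must spread its pulls.** Erase the copy labels from the learner's sequence, and turn it into a schedule of $\mathcal I_M$ as in Lemma 2.1. Its value is at least $g-2\Delta-2/(\lambda T)\ge g-\lambda^2/M^2$.

Let $N_j$ count the pulls of group $j$, and let $x_{t,j}$ be the exposure in the periodic sequence. Then $N_j=\sum_{t\le T}x_{t,j}$. Summing over inner $j$, Lemma 4.2 gives
$$\sum_j\mathbb EN_j\ge cT,\qquad\sum_j\mathbb E\sum_{t\le T}x_{t,j}^2\le\frac{CT}M,\qquad\sum_j\mathbb EN_j^2\le\frac{CT^2}M.\tag{12}$$
Put $Z=2CT/(cM)$. Since $\min\{N,Z\}\ge N-N^2/Z$, we get $\sum_j\mathbb E\min\{N_j,Z\}\ge cT/2$.

**Spread pulls are uninformative.** Let $P_{j,i}$ be the law of the history and the other indices, given $\omega_j=i$. All reward means lie in $[\frac1{16},\frac34]$, where the Bernoulli KL divergence is at most $18$ times the squared difference of means.

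Given the history, the means under $P_{j,0}$ and $P_{j,i}$ differ by at most $\Delta$ times the actual exposure to copy $(j,i)$. These exposures sum over $i$ to at most $x_{t,j}$. The chain rule, $\Pr[\omega_j=0]=1/2$ and (12) give
$$\sum_{j}\sum_{i\in[k]}\mathrm{KL}(P_{j,0}\|P_{j,i})\le36\,C\Delta^2T/M.$$
Let $\tau_j=\frac1k\sum_i\mathrm{TV}(P_{j,0},P_{j,i})$. Pinsker's inequality and Cauchy–Schwarz give $\sum_j\tau_j=O(\Delta\sqrt{T/k})=O(c_1M)$.

**Counting mistakes.** Call a pull of $(j,i)$ a *mistake* if $\omega_j\notin\{0,i\}$, and let $N_{j,i}$ count the pulls of that copy. At most one copy has $N_{j,i}>N_j/2$, so
$$\frac1k\sum_i\min\{N_j-N_{j,i},Z\}\ge\frac14\min\{N_j,Z\}.$$
The expected number of mistakes is therefore at least
$$\frac12\sum_j\Big(\frac14\mathbb E_{j,0}\min\{N_j,Z\}-Z\tau_j\Big)\ge\frac18\sum_j\mathbb E\min\{N_j,Z\}-Z\sum_j\tau_j\ge\frac{cT}{32}$$
for small $c_1$.

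Now replace every mistake by the raised copy in its group. No $r_i$ changes, and the correction at time $t$ adds at least $\frac\Delta4(1-\gamma^{T-t})$ to the reward. The corrected sequence earns at most $\mathrm{OPT}$. So the average regret is at least $\frac\Delta4(cT/32-1/\lambda)$. This is $\Omega(\Delta T)$ for large $M_0$, since $1/\lambda\le T/M_0^5$. ∎

## 6 An Algorithm for Every Evolution Rate

We finish by matching the lower bound.

**Theorem 6.1.** *For $T\ge K\ge2$ and every $m$, Algorithm 1 has expected reward at least*
$$Tg_m-\tilde O\big(\sqrt{KT\min\{m,1/\lambda\}}+K^2/\lambda\big).$$
*For a suitable $m$, it has $R_{\rm DES}(T)=\tilde O(\sqrt{KTm^\star}+K^2/\lambda)$.*

We linearize the bilinear reward around a rough estimate, as Jun et al. (2019) do for bilinear bandits. Treating the remainder as misspecification can lose a factor $\sqrt K$ (Lattimore et al., 2020). We instead subtract an independent estimate of the remainder, in the spirit of Chernozhukov et al. (2018), and give more samples to arms that the current plan uses more.

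Until the last step, we measure regret against $g_m$ per round. Let $\varrho=\max_{i,j}r_ib_j\ge g_m$. We may assume $\varrho\ge\sqrt{K/T}$, since otherwise the first claim is trivial.

### 6.1 Contexts and Plans

Let $L$ be the least odd integer above $1+3\ln T/\lambda$, and put $s=\min\{m,L\}$. The *context* of a round $t>L$ is $a=(i,x)$. Here $i=I_t$, and $x$ is the exposure vector of the previous $L$ pulls, with weights $w_1,\dots,w_{L-1},\gamma^{L-1}$.

The mean reward is within $T^{-3}$ of $\mu(a)=r_i\langle x,b\rangle$. By coupling, we may treat it as exactly $\mu(a)$, at a total cost of $O(1)$.

Let $T'$ be the least power of two with $T'\ge T$. A sequence of $L+T'$ pulls that uses at most $m$ distinct arms has $T'$ contexts. A *plan* $P$ is a convex combination of the empirical context distributions of such sequences. We write $P(f)$ for the mean of $f$ under $P$. Sampling from the best $m$-arm schedule shows that $\max_PP(\mu)\ge g_m-T^{-3}$.

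The next lemma is proved in Appendix A.3.

**Lemma 6.2.** *Fix a plan $P$, an integer $n\le T$, and $d$ functions on contexts that include the constant $1$. Within $n+O(dL\ln T)$ rounds, one can play predetermined contexts $a_t$, with weights $\alpha_t\in(0,1]$, such that $\sum_t\alpha_tf(a_t)=nP(f)$ for each of these functions.*

### 6.2 Estimating the Arms

**Anchors.** In one *sweep*, for each pair $(i,j)$, play $j$ for $L$ rounds and then record one reward of $i$. Stop after the first sweep, numbered $n_0$, in which some pair $(i_0,j_0)$ reaches $N=\lceil C\ln T\rceil$ successes. Set $\hat\varrho=N/n_0$.

By Bernstein's inequality, the following holds with probability at least $1-1/T$ for large $C$: after any number $n$ of sweeps, each count is within $nr_ib_j/2+N/2$ of $nr_ib_j$. On this event,
$$\hat\varrho/3\le r_{i_0}b_{j_0}\le\varrho\le3\hat\varrho,$$
and at most $3N/\varrho$ sweeps are completed. Each round costs at most $\varrho$, so this stage costs $\tilde O(K^2/\lambda)$, even if the horizon ends during it.

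Define $u_i=r_ib_{j_0}/\sqrt{\hat\varrho}$, $v_j=r_{i_0}b_j/\sqrt{\hat\varrho}$ and $\kappa=\hat\varrho/(r_{i_0}b_{j_0})\in[\frac13,3]$. Then $\mu(a)=\kappa u_i\langle x,v\rangle$.

**Probes.** We use the alternation with which Khosravi et al. estimate $\lambda$. If $i$ and $j$ alternate, then after $L$ rounds the rewards of $i$ have mean $r_i(\vartheta b_j+(1-\vartheta)b_i)$. Here $\vartheta\ge1/2$ is the known total weight of the odd lags. If $i$ is repeated, its rewards have mean $r_ib_i$ after $L$ rounds.

A *probe of size $z$* takes $\lceil z/\hat\varrho\rceil$ samples of each kind and combines them linearly. This gives an unbiased estimate of $r_ib_j/\sqrt{\hat\varrho}$ with sub-Gaussian variance proxy $O(1/z)$. Its regret is $O(z+L)$.

Put $B=\sqrt{KT}$. Probes of size $B/K$ give estimates $\tilde u,\tilde v$. A probe of $(i_0,j_0)$ of size $B$, divided by $\sqrt{\hat\varrho}$, estimates $1/\kappa$. We clip it to $[\frac13,3]$ and invert it to get $\hat\kappa$. Since $B\hat\varrho\ge K/3$, with probability $1-O(1/T)$,
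$$\|\tilde u-u\|_\infty,\ \|\tilde v-v\|_\infty\le\eta:=C\sqrt{K\ln T/B},\qquad|\hat\kappa-\kappa|=O\big(\sqrt{\ln T/K}\big).\tag{13}$$
We condition on these events.

**Linearization.** For $a=(i,x)$, define
$$\phi_a=(\langle x,\tilde v\rangle e_i,\ \tilde u_ix)\in\mathbb R^{2K},\qquad\theta=\kappa\,(u,\ v-\tilde v),\qquad\zeta(a)=(u_i-\tilde u_i)\langle x,v-\tilde v\rangle.$$
Then $\mu(a)=\langle\phi_a,\theta\rangle+\kappa\zeta(a)$ and $|\zeta|\le\eta^2$. We consider only contexts that occur in plans, so each $\phi_a$ has at most $s+1$ nonzero entries. Determinants and inverses are taken on the span of these vectors.

### 6.3 The Algorithm and Its Regret

We use the log-determinant exploration of Foster et al. (2020). The epoch induction follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022).

> **Algorithm 1.** Find the anchors and compute $\tilde u,\tilde v,\hat\kappa$. Set $\hat\mu_0=0$. For $\ell=1,2,\dots$ until the horizon ends:
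>
> 1. Let $n$ be the smaller of $n_\ell=\lceil C_14^\ell Ks\ln^3T\rceil$ and the number of rounds left.
> 2. Choose a plan $P$ maximizing $P(\hat\mu_{\ell-1})+\frac{2^{-\ell}}K\ln\det P(\phi\phi^\top)$. Set $\Sigma=P(\phi\phi^\top)$.
> 3. Play contexts $a_t=(i_t,x_t)$ from Lemma 6.2, matching $1$ and the entries of $e_ix^\top$ and $\phi\phi^\top$.
> 4. Set $f_j=\frac1K+\frac1n\sum_t\alpha_t(x_{t,j}+\mathbf 1\{i_t=j\})$. Estimate $u_j,v_j$ by fresh probes $\hat u_j,\hat v_j$ of size $Bf_j$. Set $\hat\zeta(a)=(\hat u_i-\tilde u_i)\langle x,\hat v-\tilde v\rangle$.
> 5. Set $\hat\theta=\frac1n\Sigma^{-1}\sum_t\alpha_t\phi_{a_t}(Y_t-\hat\kappa\hat\zeta(a_t))$ and $\hat\mu_\ell(a)=\langle\phi_a,\hat\theta\rangle$.

**Lemma 6.3.** *In a completed epoch, with probability $1-O(T^{-2})$, all contexts satisfy*
$$|\hat\mu_\ell(a)-\mu(a)|=O\Big(\big(\|\phi_a\|_{\Sigma^{-1}}+\sqrt K\big)\sqrt{s\ln^3T/n}\Big).$$

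*Proof.* Condition on the past. The contexts are then fixed, and the rewards and probes are independent. Since $f_j\ge1/K$, the vectors $\hat u,\hat v$ are within $\eta$ of $u,v$ in every coordinate with probability $1-O(T^{-2})$.

Fix $\psi$ in the span with $\|\psi\|_{\Sigma^{-1}}=1$, and put $z_t=\alpha_t\psi^\top\Sigma^{-1}\phi_{a_t}/n$. Then $\sum_tz_t^2/\alpha_t=1/n$ and $\sum_t|z_t|\le1$. We have
$$\langle\psi,\hat\theta-\theta\rangle=\sum_tz_t(Y_t-\mu(a_t))+(\kappa-\hat\kappa)\sum_tz_t\hat\zeta(a_t)-\kappa\sum_tz_t(\hat\zeta-\zeta)(a_t).$$
The first term is sub-Gaussian with proxy $O(1/n)$. By (13), the second is $O(\eta^2\sqrt{\ln T/K})=O(\sqrt{\ln^3T/T})$.

For the third term, write
$$(\hat\zeta-\zeta)(a)=(\hat u_i-u_i)\langle x,v-\tilde v\rangle+(\hat u_i-\tilde u_i)\langle x,\hat v-v\rangle.$$
Given $\hat u$, the weighted sum of the second parts is linear in the independent errors $\hat v_j-v_j$. The coefficient of the $j$th error is at most $2\eta\sum_t|z_t|x_{t,j}$ in absolute value. By Cauchy–Schwarz, its square is at most $4\eta^2nf_j\sum_tz_t^2x_{t,j}/\alpha_t$. That error has proxy $O(1/(Bf_j))$, so the factors $f_j$ cancel. The total proxy is $O(\eta^2/B)=O(\ln T/T)$. The first parts are handled in the same way, with $\mathbf 1\{i_t=j\}$ in place of $x_{t,j}$.

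For each set of $s+1$ coordinates, take a $1/2$-net of the unit vectors $\psi$ supported there, in the norm $\|\cdot\|_{\Sigma^{-1}}$. These nets have at most $(10K)^{s+1}$ points in total. A union bound gives $|\langle\psi,\hat\theta-\theta\rangle|=O(\sqrt{s\ln^3T/n})$ on the nets, and hence for all $(s+1)$-sparse unit $\psi$. Adding $\kappa|\zeta(a)|\le3\eta^2=O(\sqrt{K/T}\ln T)$ completes the proof. ∎

*Proof of Theorem 6.1.* Let $G(Q)=\max_{P'}P'(\mu)-Q(\mu)$. On the events above, we show by induction that every plan $Q$ satisfies
$$|Q(\hat\mu_\ell)-Q(\mu)|\le G(Q)/4+2^{-\ell}.\tag{14}$$
This is clear for $\ell=0$. In epoch $\ell$, put $\epsilon=2^{1-\ell}$. Differentiating the objective from $P$ toward $Q$, and then using (14) for $\ell-1$, gives
$$0\le\frac{Q(\|\phi\|_{\Sigma^{-1}}^2)}{2K}\le1+\frac{P(\hat\mu_{\ell-1})-Q(\hat\mu_{\ell-1})}\epsilon\le3+\frac{\frac54G(Q)-\frac34G(P)}\epsilon.$$
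Taking an optimal $Q$ shows that $G(P)\le4\epsilon$.

For large $C_1$, Lemma 6.3 bounds the error at $a$ by $\frac\epsilon6(1+\|\phi_a\|_{\Sigma^{-1}}/\sqrt{2K})$. Average this under $Q$ and use $\sqrt z\le(1+z)/2$. The result is at most $\epsilon/2+5G(Q)/48$, which proves (14).

Since $\mu$ is linear in $e_ix^\top$, Step 3 has mean reward at least $nP(\mu)$. Its regret is therefore at most $4n\epsilon+\tilde O(K^2/\lambda)$. This also holds in the last epoch, because the horizon cuts off only $\tilde O(K^2/\lambda)$ rounds of Step 3. Since $n\le\sqrt{n_\ell T}$, we have $4n\epsilon=\tilde O(\sqrt{KsT})$.

The probes of an epoch cost $O(B+KL)$, because $\sum_jf_j=3$. The initial probes cost the same. There are $O(\ln T)$ epochs, and the failure events contribute $O(1)$. This proves the first claim.

By Lemma 2.1, passing to $R_{\rm DES}$ adds at most $T(g-g_m)+1/\lambda$. If $m^\star=\min\{K,1/\lambda\}$, take $m=K$, so that $g_m=g$. Otherwise take $m=\lceil m^\star\rceil\in[2,2/\lambda]$. Then $m^5\ge\lambda^4T/K$, and Theorem 3.1 gives $T(g-g_m)=\tilde O(T\lambda^2/m^2)=\tilde O(\sqrt{KTm})$. ∎

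## 7 Discussion

When users change slowly, a well-spaced pair of ads captures all but $O(\lambda^2)$ of the reward per round. Further ads help by matching the stages of the user's recovery. For worst-case regret, they start to matter at horizon about $K/\lambda^4$.

Several points remain outside our results. The approximation bounds differ by a factor $\Lambda^5$, and we have not determined the loss for $m\gg1/\lambda$. The regret bounds assume a known $\lambda$, and we show that they match only for $T\ge K^3/\lambda^2$. Finally, Algorithm 1 optimizes over exponentially many sequences, and we do not know whether its rate can be attained in polynomial time.

## A Deferred Proofs

### A.1 The Rounding in Lemma 3.3

We use pivotal rounding (Deville and Tillé, 1998; Srinivasan, 2001). Cut time into blocks of length $n=\lceil1/\lambda\rceil$, with an independent uniform offset. The offset ensures joint stationarity. Give each round a variable that starts at $b_{I_t}$ and ranges between the end states of its replacements. Call the variable *free* while it is strictly between them.

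Within a block, take the two earliest free variables. Move them by opposite amounts until one reaches an endpoint, choosing the direction at random so that the move has mean zero. Repeat this, and round a last free variable without bias. Each variable is a martingale, so the final arms have the prescribed laws.

Consider a prefix of a block. Its sum is preserved while it contains two free variables. After that, at most one of its variables changes. So its total error is at most $h$, and any interval within a block has error at most $2h$.

An interval of length $k$ meets at most $k/n+2$ blocks. Since $\sum_kkw_k=1/\lambda\le n$, equation (3) gives
$$|\delta q|\le2\lambda h\sum_kw_k(k/n+2)\le6\lambda h.\qquad∎$$

### A.2 Proof of Lemma 3.4

Put $\tau=\lambda^4$. Let $\varphi'$ be the right derivative, using the left derivative at the right end. The spacing of the vertices gives $|\varphi'|\le3/\tau$. Label each point $z$ by
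$$\big(\operatorname{sign}\varphi'(z),\ \lfloor k\ln(\varphi(z)+\tau)\rfloor,\ \lfloor k\ln(|\varphi'(z)|+\tau)\rfloor,\ \lfloor nz\rfloor\big).$$
Each coordinate is monotone on either side of a minimizer of $\varphi$, so the label changes $O(k\Lambda)$ times. Mark the two ends of the domain, and both ends of every closed edge on which the label is not constant.

Suppose two consecutive marked vertices bound more than one edge. Each of these edges has an unmarked end, so the label is constant between the two vertices. Their distance $h$ is therefore below $1/n$, and $\varphi$ is monotone between them.

Since $e^{1/k}-1\le2/k$, on this interval $\varphi'$ varies by at most $\frac2k(\min|\varphi'|+\tau)$. Similarly, $h\min|\varphi'|\le\max\varphi-\min\varphi\le\frac2k(\min\varphi+\tau)$. The chord error is at most $h$ times the variation of $\varphi'$, and hence at most $4\min\varphi/k^2+6\tau$. ∎

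### A.3 Proof of Lemma 6.2

We repeat the vertex argument of Beck and Fiala (1981). A *run* is a block of consecutive contexts in one of the sequences that make up $P$. Start with the full runs, each weighted by $n/T'$ times its coefficient in $P$. The $d$ weighted sums are then correct.

Move the weights to a vertex of the polytope of $[0,1]$-valued weights with the same sums. At most $d$ weights remain fractional. Keep the runs of weight $1$ and discard those of weight $0$. Split each fractional run into two halves of the same weight, and repeat on these halves. When the runs are single contexts, keep the at most $d$ fractional ones as well.

The first level keeps at most one run, because its weights sum to $n/T'\le1$. Every later level has at most $2d$ runs. So we keep $O(d\ln T)$ runs, containing at most $n+d$ contexts. Play each run after the $L$ pulls that precede it in its sequence. ∎
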